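\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{rem}[lemma]{Remark}

\DeclareMathOperator{\spec}{Spec}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ess}{\spec_{\mathrm{ess}}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\II}{\mathrm{II}}

\begin{document}

\title{Spectral pollution and the choice of finite elements for Stokes type systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask for which self-adjoint mixed order systems of Stokes type there are finite elements of fixed degree that produce no spurious eigenvalues above the essential spectrum. In dimension two or more, and for nowhere vanishing coupling, such elements exist if and only if there is no point where the symbol of the Schur complement equals the top of the essential spectrum in every direction. If there is such a point, a fixed proportion of the computed eigenvalues is spurious, whatever elements are used. We also give conditions under which ordinary Lagrange elements suffice. The results are applied to the inf-sup constant of the divergence and to membrane shells. A closed shell admits a pollution free finite element method exactly when its largest curvature is not attained at an umbilic.
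\end{abstract}

{\small \textbf{Keywords:} spectral pollution, finite elements, mixed order systems, essential spectrum, membrane shells, inf-sup constant}

{\small \textbf{2020 Mathematics Subject Classification:} 65N25, 65N30, 47A75, 74K15}

\tableofcontents

\section{Introduction}

Let $H$ be a self-adjoint operator which is bounded below. The projection method replaces its spectrum by the eigenvalues of its quadratic form on a finite dimensional subspace. Below the essential spectrum the minimax principle makes this procedure safe. Elsewhere the computed eigenvalues may accumulate at points outside $\spec(H)$, or give a true eigenvalue the wrong multiplicity. If $H$ is unbounded and its essential spectrum is bounded and nonempty, the whole half-line above the essential spectrum is exposed to such \emph{spectral pollution} \cite[Theorem 2.1]{LS}.

This is the situation for systems of \emph{Stokes type},
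\begin{equation}\label{H}
H=\begin{pmatrix}L&B^*\\ B&M\end{pmatrix},
\end{equation}
where $L$ is strongly elliptic of order two, $B$ has order one, and $M$ has order zero. Levitin and Shargorodsky \cite{LS} experimented with a one-dimensional system of this kind. Using the same elements for the two unknowns filled a spectral gap with spurious eigenvalues. Using cubic elements for the first unknown and linear ones for the second removed them all. Remark 7.2 of \cite{LS} attributes this to a compatibility of the two spaces, which is left undefined. As no general rule for choosing the spaces was available, that paper proposed detecting pollution afterwards by second order relative spectra (see \cite{Bo,Sh} for later developments).

We address the question left behind: \emph{for which systems \eqref{H} do the right finite elements exist?}

Several partial answers are known. Rappaz \cite{Ra} constructed non-polluting elements for a one-dimensional problem of magnetohydrodynamics. Abstract convergence criteria are given in \cite{DNR,BBG,CW}, and descriptions of pollution by Weyl sequences in \cite{LeS,BBL}. For membrane shells, Rappaz, Sanchez Hubert, Sanchez Palencia and Vassiliev \cite{RSSV} located the region where pollution can occur and suggested recipes against it. For the Stokes problem, Bernardi, Costabel, Dauge and Girault \cite{BCDG} proved that the discrete inf-sup constant converges to the exact one when the velocity space is refined infinitely faster than the pressure space. Gallistl \cite{Ga} obtained convergence by discretising a different formulation. To our knowledge, it has not been known when a \emph{fixed} pair of elements can work in several dimensions.

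The answer depends on the symbol
$$
s(x,\xi)=M(x)-b(x,\xi)\,l(x,\xi)^{-1}\,b(x,\xi)^*,
$$
where $l$ and $b$ are the principal symbols of $L$ and $B$. Let $\lambda_*$ be the top of the essential spectrum, and call a point $x$ \emph{flat} if $s(x,\xi)=\lambda_*I$ for all $\xi\ne0$. We prove the following.

\begin{itemize}
\item[a)] In dimension at least two, a single flat point with $b(x,\cdot)\neq0$ makes every finite element method pollute, and a fixed proportion of the computed eigenvalues is spurious (Theorem \ref{no}).
\item[b)] If there are no flat points, then on any quasi-uniform meshes there are elements of fixed degree, and of any prescribed order of accuracy, that give no spurious eigenvalues above $\lambda_*$ (Theorem \ref{yes}).
\item[c)] Under an explicit condition on the symbols and the mesh, ordinary Lagrange elements with a fixed difference of degrees are enough (Theorem \ref{std}).
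\end{itemize}

By a), the remedy found in \cite{LS} has no counterpart for the same system on a torus of higher dimension. For closed membrane shells, a) and c) together settle the question completely.

Section 2 states the results. Sections 3 and 4 apply them to the Stokes system and to shells. The main proofs are in Section 5, and Sections 6 and 7 supply the details of the two examples. Section 8 describes what remains open.

\section{Main results}

Let $\Omega$ be a compact connected Riemannian manifold of dimension $d$ with smooth, possibly empty, boundary. Let $E$ and $F$ be Hermitian vector bundles over $\Omega$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the $L^2$ norm and scalar product, and $\|\cdot\|_j$ for the $H^j$ norm. The positive constants $C,c$ do not depend on the mesh size $h$.

Let $\U$ be $H^1(\Omega,E)$ or $H^1_0(\Omega,E)$. Let $\ell$ be a Hermitian first order differential form with smooth coefficients such that, for some $\kappa\ge0$,
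$$
\|u\|_\ell^2:=\ell(u,u)+\kappa\|u\|^2\ge c\|u\|_1^2,\qquad u\in\U .
$$
Its principal symbol $l(x,\xi)$ is then positive definite for real $\xi\neq0$. Let $B$ be a first order differential operator from $E$ to $F$, and $M$ a Hermitian endomorphism of $F$, both with smooth coefficients. The operator \eqref{H} is defined by the closed semibounded form
$$
Q_H(u,v)=\ell(u,u)+2\re(Bu,v)+(Mv,v),\qquad (u,v)\in\U\times L^2(\Omega,F).
$$
Its essential spectrum is bounded and contains the eigenvalues of all the matrices $s(x,\xi)$. If $\partial\Omega=\varnothing$, it consists of these eigenvalues; a boundary may add further points \cite{GG}. Put
$$
\lambda_*=\max\ess(H).
$$
As above, $x\in\Omega$ is \emph{flat} if $s(x,\cdot)\equiv\lambda_*I$.

We apply the projection method to finite dimensional spaces $U_h\times V_h\subset\U\times L^2(\Omega,F)$, where $h$ runs through a sequence tending to zero.

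\begin{definition}\label{pair}
The spaces $(U_h,V_h)$ form a \emph{finite element pair} if the following holds with some integer $N$ independent of $h$.
\begin{itemize}
\item[(F1)] The restrictions of the elements of $U_h$ to any ball of radius $h$ form a space of dimension at most $N$.
\item[(F2)] $V_h$ has a basis of unit vectors $\varphi_j$ such that $\sum|c_j|^2\le N\|\sum c_j\varphi_j\|^2$. Each $\varphi_j$ is supported within distance $Nh$ of a point $x_j$, and any ball of radius $h$ contains $x_j$ for at most $N$ indices $j$.
\item[(F3)] Every element of $\U\times L^2(\Omega,F)$ is a limit of elements of $U_h\times V_h$ as $h\to0$.
\end{itemize}
\end{definition}

This covers Lagrange and Hermite elements, splines, discontinuous elements for $v$, and bubble enrichments, all of any fixed degree, on quasi-uniform meshes. The two unknowns may use different meshes of comparable size. The definition does not require polynomials.

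\begin{definition}
The pair is \emph{exact} if, whenever $\lambda_*<\alpha<\alpha'$ and $\alpha,\alpha'\notin\spec(H)$, the number of computed eigenvalues in $(\alpha,\alpha')$ equals the number of eigenvalues of $H$ there for all small $h$. Eigenvalues are counted with multiplicity.
\end{definition}

The same property below $\ess(H)$ follows from (F3) and the minimax principle. So if $\ess(H)$ is connected, an exact pair produces no spurious eigenvalues anywhere outside it. This is the case if $\Omega$ is closed, $d\ge2$, and $v$ is scalar.

\begin{theorem}\label{no}
Let $d\ge2$, and suppose that there is a flat point $x_0$ with $b(x_0,\cdot)\not\equiv0$. Then for every finite element pair there are $\delta,c>0$ such that, for all small $h$, at least $ch^{-d}$ computed eigenvalues lie in the interval $(\lambda_*+\delta,\|M\|_\infty]$.
\end{theorem}

The operator $H$ has only finitely many eigenvalues in that interval, and $\dim(U_h\times V_h)\le Ch^{-d}$. Thus a fixed proportion of all computed eigenvalues is spurious.

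For the positive results, fix a smooth triangulation of $\Omega$, and let $\T_h$ be quasi-uniform subdivisions of it with largest diameter $h$. Polynomials on a simplex are understood in its barycentric coordinates.

Embed $E$ in a trivial bundle $\Omega\times\mathbb{C}^n$, with orthogonal projection $p_E$. The Lagrange space $\bL_h^m$ consists of the sections $p_Ef$, where $f$ is a continuous $\mathbb{C}^n$-valued piecewise polynomial of degree at most $m$. If $\U=H^1_0$, we require $f$ to vanish on $\partial\Omega$. The discontinuous space $\bD_h^k$ consists of the sections of $F$ whose components on each simplex are polynomials of degree at most $k$. Components are taken in an orthonormal frame from a fixed finite atlas. For trivial bundles these are the usual spaces.

\begin{theorem}\label{yes}
Suppose that there are no flat points. Then for every $r\ge1$ there are an integer $m_0$ and, for small $h$, subspaces $V_h\subset\bD_h^{m_0}$ with the following properties. For every fixed $m\ge m_0$, $(\bL_h^m,V_h)$ is an exact finite element pair, and $\dist_{L^2}(g,V_h)\le Ch^r\|g\|_r$ for all $g\in H^r(\Omega,F)$.
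\end{theorem}

\begin{corollary}\label{iff}
Let $d\ge2$ and $b(x,\cdot)\not\equiv0$ for every $x$. An exact finite element pair exists if and only if there are no flat points.
\end{corollary}

The spaces $V_h$ in Theorem \ref{yes} are designed for the operator. Often this is unnecessary. We say that $H$ is of \emph{finite type} at $x$ if
$$
l(x,\zeta)w=0,\quad b(x,\zeta)w=0,\quad \zeta\in\mathbb{C}^d\setminus\{0\}\quad\Longrightarrow\quad w=0 .
$$
This is an open condition on $x$. It always holds if $d=1$.

\begin{theorem}\label{std}
Suppose that there are a closed set $Z\subset\Omega$ and $c>0$ such that
\begin{itemize}
\item[(i)] $H$ is of finite type at every point of $Z$;
\item[(ii)] $s(x,\nu)\le(\lambda_*-c)I$ whenever $x\notin Z$ lies on an interior face of $\T_h$ with conormal $\nu$ at $x$.
\end{itemize}
Then for every $k\ge0$ there is $m_0$ such that $(\bL_h^m,V_h)$ is exact for all $m\ge m_0$ and all $V_h\subset\bD_h^k$ satisfying (F3).
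\end{theorem}

\begin{rem}\label{allmesh}
Consider the compact set of points $x$ at which $\lambda_*$ is an eigenvalue of some $s(x,\xi)$. If $H$ is of finite type on this set, we may take for $Z$ a small closed neighbourhood of it. Then (ii) holds on all meshes.
\end{rem}

\section{Example I: the Stokes system}

On the torus $\mathbb{T}^d=(\mathbb{R}/2\pi\mathbb{Z})^d$, consider
\begin{equation}\label{stokes}
H=\begin{pmatrix}-\Delta&-\nabla\\ \diver&2\end{pmatrix},
\end{equation}
with vector $u$ and scalar $v$. For $d=1$ this is the system studied in \cite{LS}. Here $s\equiv1$, so $\ess(H)=\{1\}$ and every point is flat. Fourier series show that the only point of $\spec(H)$ in $(1,2]$ is the eigenvalue $2$, of finite multiplicity. Theorems \ref{no} and \ref{std} give the following.

\begin{corollary}
For $d=1$, the operator \eqref{stokes} has exact finite element pairs. For $d\ge2$ it has none: every finite element pair yields at least $ch^{-d}$ eigenvalues in $(1+\delta,2]$, for some $c,\delta>0$.
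\end{corollary}

A no-slip boundary changes the answer. Let $\Omega\subset\mathbb{R}^d$, $d\ge2$, be a smooth bounded domain. Its inf-sup constant is
$$
\beta=\inf_{v\in L^2,\ \int v=0}\ \sup_{u\in H^1_0}\frac{|(\diver u,v)|}{\|\nabla u\|\,\|v\|}.
$$
Let $\beta_h$ be the same quantity computed on $U_h\times V_h$. The boundary moves $\lambda_*$ away from the interior symbol, so Theorem \ref{std} applies with $Z=\varnothing$.

\begin{corollary}\label{lbb}
Let $V_h$ be the continuous or the discontinuous piecewise polynomials of a fixed degree on $\T_h$, and let $U_h=\bL_h^m$. There is $m_0$ such that $\beta_h\to\beta$ as $h\to0$ for every fixed $m\ge m_0$.
\end{corollary}

Thus, on smooth domains and with meshes that fit the boundary exactly, the unbounded ratio of resolutions in \cite{BCDG} can be replaced by a fixed one.

\section{Example II: membrane shells}

Let $\Omega\subset\mathbb{R}^3$ be a smooth closed connected surface with second fundamental form $\II$. A tangential displacement $u$ and a normal displacement $v$ produce the strain $\mathsf e=\sym\nabla u-v\,\II$. The free vibrations of a homogeneous isotropic membrane shell of unit density are governed by
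\begin{equation}\label{shell}
Q_H(u,v)=\frac{Y}{1-\sigma^2}\int_\Omega\big((1-\sigma)|\mathsf e|^2+\sigma|\tr\mathsf e|^2\big),
\end{equation}
where $Y>0$ is Young's modulus and $\sigma\in(-1,1)$ is Poisson's ratio. The essential spectrum is the interval formed by the numbers $Y\,\II(t,t)^2$, where $t$ runs over all unit tangent vectors.

\begin{corollary}\label{umb}
The following statements are equivalent.
\begin{itemize}
\item[(a)] The maximum over $\Omega$ of the moduli of the principal curvatures is not attained at any umbilic point.
\item[(b)] Some finite element pair is exact.
\item[(c)] For every $k$ and every quasi-uniform family $\T_h$ there is $m_0$ with the following property. Lagrange elements of degree $m\ge m_0$ for $u$, together with continuous or discontinuous elements of degree $k$ for $v$, form an exact pair.
\end{itemize}
\end{corollary}

For example, an ellipsoid with semi-axes $a_1\ge a_2\ge a_3$ satisfies (a) if and only if $a_2>a_3$. Standard elements therefore work for oblate spheroids and triaxial ellipsoids. No finite element pair works for the sphere or for a prolate spheroid.

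\section{Proofs of the main results}

\subsection{The Schur complement}

Let $(\cdot,\cdot)_\ell$ be the scalar product of the norm $\|\cdot\|_\ell$. Define $T:L^2(\Omega,F)\to\U$ and the bounded self-adjoint operator $S$ by
$$
(Tv,u)_\ell=(v,Bu)\quad(u\in\U),\qquad S=M-BT .
$$
Then
\begin{equation}\label{square}
q(u,v):=Q_H(u,v)+\kappa\|u\|^2=\|u+Tv\|_\ell^2+(Sv,v).
\end{equation}
The embedding $\U\subset L^2$ is compact, so $\ess(H)=\ess(S)$. In particular, the positive part of $S-\lambda_*$ is compact.

We use three standard consequences of elliptic theory. First, $T$ maps $H^j$ boundedly into $H^{j+1}$ for $j\ge0$. Second, in the interior of $\Omega$ the operator $S$ is pseudodifferential of order zero, with principal symbol $s\le\lambda_*I$. Third, for smooth $\chi$ the commutators $[T,\chi]:L^2\to\U$ and $[S,\chi]:L^2\to L^2$ are compact.

Let $\Pi_h$ be the $\ell$-orthogonal projection onto $U_h$, and $P_h$ the $L^2$-orthogonal projection onto $V_h$. Define $S_h$ on $V_h$ by
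\begin{equation}\label{Sh}
(S_hv,v)=\min_{u\in U_h}q(u,v)=(Sv,v)+\|(I-\Pi_h)Tv\|_\ell^2 .
\end{equation}
Then $S_h\le\|M\|_\infty$, and on $U_h\times V_h$ we have
\begin{equation}\label{squareh}
q(u,v)=\|u+\Pi_hTv\|_\ell^2+(S_hv,v).
\end{equation}
A \emph{singular sequence} is a sequence of unit vectors $v_h\in V_h$, defined along some subsequence of $h$, which converges weakly to zero.

\begin{lemma}\label{crit}
Assume (F3), and suppose that
\begin{equation}\label{star}
\limsup\,(S_hv_h,v_h)\le\lambda_*\qquad\text{for every singular sequence}.
\end{equation}
Then the pair is exact.
\end{lemma}

\begin{proof}
By (F3) the discrete resolvents at a large negative point converge strongly. Hence the computed count in $(\alpha,\alpha')$ is eventually at least the true one.

Suppose that it is larger along a subsequence. After passing to a further subsequence, some $\lambda\in[\alpha,\alpha']$ is the limit of more than $\dim\ker(H-\lambda)$ computed eigenvalues. Choose a unit vector $(u_h,v_h)$, orthogonal to $\ker(H-\lambda)$, in the span of the corresponding eigenvectors. These vectors are bounded in $\U\times L^2$. They satisfy the discrete eigenvalue equation for $\lambda$ with a residual tending to zero in $L^2$. By (F3) their weak limit points lie in $\ker(H-\lambda)$, and so vanish. Thus $\|u_h\|\to0$, $\|v_h\|\to1$ and $v_h\rightharpoonup0$.

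Testing the equation with $(u_h+\Pi_hTv_h,0)$ gives $\|u_h+\Pi_hTv_h\|_\ell\to0$. Testing it with $(u_h,v_h)$ and using \eqref{squareh}, we get $(S_hv_h,v_h)\to\lambda>\lambda_*$. This contradicts \eqref{star}.
\end{proof}

\begin{lemma}\label{count}
Let $\alpha<\alpha'$, and suppose that $S_h$ has $n_h$ eigenvalues greater than $\alpha'$. Then at least $n_h-C$ computed eigenvalues of $H$ lie in $(\alpha,\|M\|_\infty]$.
\end{lemma}

\begin{proof}
The subspace $\{0\}\times V_h$ shows that at least $\dim V_h$ computed eigenvalues do not exceed $\|M\|_\infty$.

For any $\eta>0$ we have $\|u\|\le\eta\|u\|_\ell$ on a subspace of finite codimension $n_\eta$ in $\U$. Let $u\in U_h$ belong to this subspace, and let $v$ belong to the spectral subspace where $S_h>\alpha'$. By \eqref{squareh},
$$
Q_H(u,v)-\alpha(\|u\|^2+\|v\|^2)\ge\|u+\Pi_hTv\|_\ell^2+(\alpha'-\alpha)\|v\|^2-|\kappa+\alpha|\,\eta^2\|u\|_\ell^2 .
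$$
The right-hand side is positive definite for a small $\eta$ independent of $h$. Hence at most $\dim V_h-n_h+n_\eta$ computed eigenvalues are less than or equal to $\alpha$.
\end{proof}

\subsection{Flat points force pollution}

At a flat point the first term on the right of \eqref{Sh} is close to $\lambda_*\|v\|^2$, so any error in approximating $Tv$ causes pollution. Such an error cannot be avoided. Distinct sources produce linearly independent fields in any small ball, while $U_h$ has bounded dimension there.

Assume the hypotheses of Theorem \ref{no}. Fix coordinates and orthonormal frames on a compact neighbourhood $W$ of $x_0$. Let $\ell_x$, $L_x$ and $B_x$ denote the principal parts with coefficients frozen at $x$. Choose a linear vector function $g$ with $B_{x_0}g\ne0$. Shrink $W$ so that the section $e(x)=B_xg$ does not vanish on it. Choose $\rho$ so that each $\varphi_j$ with $x_j\in W$ is supported in the coordinate ball of radius $\rho h$ about $x_j$.

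Given $\gamma,R>0$, a \emph{cluster} is a set of $N+1$ basis functions with the following properties:
\begin{itemize}
\item the points $x_j$ lie in a coordinate cube of side $Rh$, at mutual distances at least $3\rho h$;
\item the ball of radius $d(R+4\rho)h$ concentric with this cube lies in $W\setminus\partial\Omega$;
\item $|(\varphi_j,e)|\ge\gamma h^{d/2}$ for each of these functions.
\end{itemize}

\begin{lemma}\label{rigid}
There are $\delta,h_0>0$ such that, for $h<h_0$, the span of every cluster contains a unit vector $v$ with $\|(I-\Pi_h)Tv\|_\ell^2\ge4\delta$.
\end{lemma}

\begin{proof}
Suppose not. Then there is a sequence of clusters, with $h\to0$, on whose spans the norm of $(I-\Pi_h)T$ tends to zero. Number the functions in each cluster $\varphi_1,\dots,\varphi_{N+1}$. Let $z_h$ be the centre of the cube, and let $\mathcal B$ be the open ball of radius $d(R+4\rho)$ about the origin. On $\mathcal B$ put
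$$
\varphi_{j,h}(y)=h^{d/2}\varphi_j(z_h+hy),\qquad u_{j,h}(y)=h^{d/2-1}(T\varphi_j)(z_h+hy).
$$
The functions $\varphi_{j,h}$ and $\nabla u_{j,h}$ are bounded in $L^2(\mathcal B)$. Passing to a subsequence, we may assume that $z_h\to z\in W$, $\varphi_{j,h}\rightharpoonup\phi_j$ and $\nabla u_{j,h}\rightharpoonup\nabla u_j$. The limits $\phi_j$ are supported in disjoint closed balls $D_j\subset\mathcal B$, and $\int\langle\phi_j,e(z)\rangle\ne0$.

By the Sobolev embedding, the $L^2$ norm of $T\varphi_j$ on a ball of radius $O(h)$ tends to zero. So the lower order terms disappear in the limit, and
\begin{equation}\label{limit}
\ell_z(u_j,\psi)=(\phi_j,B_z\psi),\qquad\psi\in C_0^\infty(\mathcal B).
\end{equation}

Fix a small ball $D_0\subset\mathcal B$ disjoint from the $D_j$, whose image in $\Omega$ lies in a ball of radius $h$. We claim that the gradients $\nabla u_j$ are linearly independent on $D_0$.

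Let $w=\sum a_ju_j$ have zero gradient on $D_0$. Outside the balls $D_j$, the function $w$ solves the elliptic system $L_zw=0$, so it is real analytic there. Since $d\ge2$, the set $\mathcal B\setminus\bigcup_{j\ge1}D_j$ is connected. After subtracting a constant, $w$ therefore vanishes on this set. Take $\psi=\chi g$ in \eqref{limit}, where $\chi=1$ near $D_j$ and $\chi=0$ near the other balls. We have $\ell_z(w,\psi)=0$, because $\nabla g$ is constant and $\int_{D_j}\nabla w=0$. Hence $a_j\int\langle\phi_j,e(z)\rangle=0$, and $a_j=0$. This proves the claim.

By weak convergence, for small $h$ and all $a\in\mathbb{C}^{N+1}$,
$$
\Big\|\sum a_j\nabla u_{j,h}\Big\|_{L^2(D_0)}\ge c|a| .
$$
By (F1), the rescaled gradients of elements of $U_h$ span a subspace of $L^2(D_0)$ of dimension at most $N$. Choose a unit vector $a$ for which $\sum a_j\nabla u_{j,h}$ is orthogonal to this subspace. Then $v=\sum a_j\varphi_j$ has norm one, as the supports are disjoint, and $\|Tv-u\|_1\ge c$ for all $u\in U_h$. This is a contradiction.
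\end{proof}

\begin{proof}[Proof of Theorem \ref{no}]
Let $O$ be a coordinate ball whose closure lies in the interior of $W\setminus\partial\Omega$. We first find many disjoint clusters in $O$, with $\gamma$ and $R$ independent of $O$. In this part of the proof only the threshold for $h$ depends on $O$.

Put $f=e\,\mathbf 1_O$ and write $P_hf=\sum c_j\varphi_j$. By (F2),
$$
\|P_hf\|^2=\sum c_j(\varphi_j,f)\le N^{1/2}\|P_hf\|\Big(\sum|(\varphi_j,f)|^2\Big)^{1/2}.
$$
Since $P_hf\to f$, we get $\sum|(\varphi_j,f)|^2\ge c|O|$ for small $h$. This sum has at most $C|O|h^{-d}$ nonzero terms, each at most $Ch^d$. Only $o(h^{-d})$ of them come from functions whose supporting balls meet $\partial O$. So, for a suitable $\gamma>0$, at least $c|O|h^{-d}$ basis functions are supported in $O$ and satisfy $|(\varphi_j,e)|\ge\gamma h^{d/2}$. By (F2) we can retain a fixed proportion of them with mutual distances at least $3\rho h$.

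Divide $O$ by a grid of cubes of side $Rh$. The cubes containing at most $N$ retained points account for at most $CN|O|(Rh)^{-d}$ points. For large $R$ this is less than half of the total. Each cube contains at most $CR^d$ points. We therefore obtain $n\ge c|O|h^{-d}$ clusters with mutually disjoint supports.

Let $\delta$ be given by Lemma \ref{rigid}; it does not depend on $O$. Now fix $O$ so close to $x_0$ that $\|s-\lambda_*I\|\le\delta/2$ over a neighbourhood of $\overline O$. Choose an interior cut-off $0\le\chi\le1$ supported in this neighbourhood and equal to $1$ on $O$. The essential norm of $\chi(S-\lambda_*)\chi$ is at most $\delta/2$. So this operator is the sum of an operator of norm at most $\delta$ and one of finite rank.

The vectors $v_1,\dots,v_n$ supplied by Lemma \ref{rigid} are orthonormal. By \eqref{Sh},
$$
\sum_{i=1}^n(S_hv_i,v_i)\ge n(\lambda_*+3\delta)-C .
$$
Since $S_h\le\|M\|_\infty$, the compression of $S_h$ to their span has at least $cn$ eigenvalues above $\lambda_*+2\delta$. By the minimax principle, so does $S_h$. Lemma \ref{count} completes the proof.
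\end{proof}

\subsection{Construction of exact pairs}

We attach to each trial function an oscillating correction which lowers its energy by more than the last term of \eqref{Sh} raises it. Moving computed eigenvalues by oscillating perturbations is the mechanism of \cite[Theorem 2.2]{LS}. Making the correction vanish on smooth functions is the idea behind Wilson's term for lattice fermions \cite{Wi}.

Fix $r\ge1$. For each $\tau\in\T_h$ choose a chart with a frame from a finite atlas. Let $\omega_\tau$ be the part of $\Omega$ in a coordinate ball of radius $O(h)$ that contains all points within $2h$ of $\tau$. Let $J_\tau(v)$ be the distance in $L^2(\omega_\tau)$ from $v$ to the polynomials of degree less than $r$ in this chart. Put $J(v)^2=\sum_\tau J_\tau(v)^2$. Bounded overlap and the Bramble--Hilbert lemma give
\begin{equation}\label{BH}
J(v)\le C\|v\|,\qquad J(g)\le Ch^r\|g\|_r .
\end{equation}

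\begin{lemma}\label{smooth}
For every $v\in L^2(\Omega,F)$ there is a continuous $\mathbb{C}^n$-valued piecewise polynomial $f$ of degree at most $r$, vanishing on $\partial\Omega$ if $\U=H^1_0$, such that
$$
\|Tv-f\|_1\le C\big(J(v)+h\|v\|\big).
$$
The same bound holds for $\|Tv-p_Ef\|_1$.
\end{lemma}

\begin{proof}
Let $g_\tau$ be the polynomial realising $J_\tau(v)$. Take a smooth partition of unity $\theta_\tau$, with $\theta_\tau$ supported within $h$ of $\tau$ and $|\nabla^j\theta_\tau|\le C_jh^{-j}$. Put $g=\sum\theta_\tau g_\tau$. On $\tau$ we have $g-g_\tau=\sum\theta_{\tau'}(g_{\tau'}-g_\tau)$, and $\tau\subset\omega_{\tau'}$ for every term that occurs.

After rescaling by $h$, changes of chart and frame are affine and constant respectively, up to $O(h)$. The inverse inequality for polynomials therefore gives, for $j\le r$,
$$
h^j\|g_{\tau'}-g_\tau\|_{H^j(\tau)}\le C\big(J_\tau(v)+J_{\tau'}(v)+h\|v\|_{L^2(\omega_\tau\cup\omega_{\tau'})}\big).
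$$
Also $h^r\|g_\tau\|_{H^r(\tau)}\le Ch\|v\|_{L^2(\omega_\tau)}$, since the derivatives of $g_\tau$ of order $r$ vanish. Summing over $\tau$, we obtain
$$
\|v-g\|+h^r\|g\|_r\le C\big(J(v)+h\|v\|\big).
$$
Let $f$ be the Scott--Zhang interpolant of $Tg$. Then $\|Tv-f\|_1\le C\|v-g\|+Ch^r\|Tg\|_{r+1}$, which gives the first bound. The second follows from $Tv=p_ETv$.
\end{proof}

\begin{lemma}\label{bubble}
Suppose that there are no flat points. For each integer $n_0$ there are $m_0$ and $c>0$ with the following property. For small $h$, every $\tau\in\T_h$ supports an $n_0$-dimensional space of pairs $(w,z)\in\bL_h^{m_0}\times\bD_h^{m_0}$ on which
\begin{equation}\label{neg}
q(w,z)\le(\lambda_*-c)\|z\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Since $s\le\lambda_*I$ and no point is flat, compactness gives $c>0$ such that for each $x$ there are $\xi$ and a unit vector $e$ with $\langle s(x,\xi)e,e\rangle\le\lambda_*-3c$. On a fixed simplex in $\mathbb{R}^d$ consider the frozen form
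$$
q_x(w,z)=\ell_x(w,w)+2\re(B_xw,z)+(M(x)z,z).
$$
For a test function $\chi$ supported inside the simplex, put
$$
z=\chi(y)e^{it\xi\cdot y}e,\qquad w=-t^{-1}\chi(y)e^{it\xi\cdot y}\,l(x,\xi)^{-1}b(x,\xi)^*e .
$$
Then $q_x(w,z)\to\langle s(x,\xi)e,e\rangle\|z\|^2$ as $t\to\infty$. Using $n_0$ functions $\chi$ with disjoint supports, we obtain an $n_0$-dimensional space whose nonzero elements satisfy $q_x(w,z)<(\lambda_*-2c)\|z\|^2$.

This inequality survives approximation in $H^1_0\times L^2$ by polynomials, with $w$ vanishing on the boundary of the simplex. It also survives small changes of $x$ and of the shape of the simplex. Both vary in compact sets, so finitely many choices suffice, and one degree $m_0$ serves for all of them.

Transplant these pairs to $\tau$, scaling $z$ by $h^{-d/2}$ and $w$ by $h^{1-d/2}$. The variation of the coefficients and frames, and the lower order terms, contribute $O(h)\|z\|^2$.
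\end{proof}

\begin{proof}[Proof of Theorem \ref{yes}]
Put $U_h^0=\bL_h^r$ and $V_h^0=\bD_h^{r-1}$. On the space given by Lemma \ref{bubble}, impose two sets of conditions: $(w,z)$ is $q$-orthogonal to $U_h^0\times V_h^0$, and $z$ is $L^2$-orthogonal to $V_h^0$. The number of these linear conditions is bounded independently of $h$, $\tau$ and $n_0$. So is the rank of the Hermitian form $J_\tau^2$ on $V_h^0$. Moreover, \eqref{neg} shows that $z=0$ implies $w=0$.

Hence, for a large fixed $n_0$, there are linear maps $v_0\mapsto(w_\tau(v_0),z_\tau(v_0))$ from $V_h^0$ into the constrained spaces such that $\|z_\tau(v_0)\|=J_\tau(v_0)$. They depend only on the restriction of $v_0$ to $\omega_\tau$. We may assume $m_0\ge r$. With a constant $\mu>0$ to be chosen, put
$$
(w,z)=\mu\sum_\tau(w_\tau(v_0),z_\tau(v_0)),\qquad V_h=\{v_0+z:\ v_0\in V_h^0\}.
$$
For $v=v_0+z$ we have
\begin{equation}\label{norms}
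\|v\|^2=\|v_0\|^2+\mu^2J(v_0)^2\le C\|v_0\|^2 .
\end{equation}
So the normalised images of an elementwise orthonormal basis of $V_h^0$ satisfy (F2).

Given $g\in H^r$, let $v_0$ be its orthogonal projection onto $V_h^0$. By \eqref{BH},
$$
\|g-v\|\le\|g-v_0\|+\mu J(g)+C\mu\|g-v_0\|\le Ch^r\|g\|_r .
$$
Thus $(\bL_h^m,V_h)$ is a finite element pair with the stated accuracy.

Now let $v=v_0+z\in V_h$ be arbitrary. Let $u_0\in U_h^0$ be the approximation to $Tv_0$ from Lemma \ref{smooth}. Take $u=w-u_0\in\bL_h^m$ in \eqref{Sh}. The orthogonality conditions, together with \eqref{square} and \eqref{neg}, give
\begin{align*}
(S_hv,v)-\lambda_*\|v\|^2
&\le q(-u_0,v_0)-\lambda_*\|v_0\|^2+q(w,z)-\lambda_*\|z\|^2\\
&\le((S-\lambda_*)v_0,v_0)+C_1J(v_0)^2+C_1h^2\|v_0\|^2-c\mu^2J(v_0)^2 .
\end{align*}
Here $C_1$ does not depend on $\mu$. Choose $\mu^2=C_1/c$.

If $v$ runs through a singular sequence, then $v_0$, which is the orthogonal projection of $v$ onto $V_h^0$, also tends weakly to zero. The positive part of $S-\lambda_*$ is compact, so \eqref{star} holds. Lemma \ref{crit} applies.
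\end{proof}

\subsection{Standard elements}

Here we show that ordinary piecewise polynomials already carry the required reserve of energy. The control of jumps in Step 3 is in the spirit of Verf\"urth's and Stenberg's stability arguments \cite{Ve84,St}. Step 2 uses K.\,T.~Smith's method for overdetermined systems \cite{Sm}. Step 5 is a saturation argument (cf.\ \cite{CNSV}).

\begin{proof}[Proof of Theorem \ref{std}]
Let $v=v_h\in\bD_h^k$ be a bounded sequence tending weakly to zero. Put $u=Tv$ and $y=(\lambda_*-S)v$, and note that $\|u\|\to0$. The main task is to find a continuous $\mathbb{C}^n$-valued piecewise polynomial $f$ of a fixed degree $m_1$, vanishing on $\partial\Omega$ if $\U=H_0^1$, such that
\begin{equation}\label{key}
\|Tv-f\|_1\le C\|y\|+o(1).
\end{equation}
Call a family of numbers indexed by simplices or faces \emph{negligible} if the sum of their squares tends to zero with $h$.

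\smallskip
\emph{Step 1: frozen equations.} Let $\omega$ be a simplex with barycentre $x$. Alternatively, let $\omega$ be a ball of radius $ch$ about the barycentre $x$ of an interior face, contained in the two adjacent simplices. Rescale $\omega$ to unit size as in Lemma \ref{rigid}, using barycentric coordinates in the first case. The definitions of $T$ and $S$ give
\begin{equation}\label{frozen}
L_xu-B_x^*v=r_1,\qquad B_xu+(\lambda_*-M(x))v=y+r_2\qquad\text{in }\omega .
\end{equation}
The norms $\|r_1\|_{H^{-1}(\omega)}$ and $\|r_2\|_{L^2(\omega)}$ are negligible. Indeed, in the original variables they are bounded by
$$
C\big(h\|u\|_{H^1(\omega)}+h\|v\|_{L^2(\omega)}+\|u\|_{L^2(\omega)}\big).
$$

\smallskip
\emph{Step 2: simplices at points of finite type.} If $H$ is of finite type at $x$, the maximal minors of the matrix obtained by stacking $l(x,\zeta)$ and $b(x,\zeta)$ have no common zero except $\zeta=0$. By the Nullstellensatz, for large $m_1$ and every multi-index $\gamma$ with $|\gamma|=m_1+1$,
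\begin{equation}\label{null}
\zeta^\gamma I=A_\gamma(\zeta)l(x,\zeta)+A'_\gamma(\zeta)b(x,\zeta).
\end{equation}
Here $A_\gamma$ and $A_\gamma'$ are homogeneous polynomial matrices of degrees $m_1-1$ and $m_1$. Solvability of all these equations means that a certain linear map is surjective. This property is open in $x$ and persists when $m_1$ is increased. On a compact set of points of finite type we can therefore use one $m_1\ge k+2$ and uniformly bounded coefficients.

Apply \eqref{null} to $u$ on a simplex $\tau$, and use \eqref{frozen}. The terms containing $v$ are annihilated, because $v$ is a polynomial of degree at most $k$ on $\tau$. Thus
$$
\sum_{|\gamma|=m_1+1}\|\partial^\gamma u\|_{H^{-m_1}(\tau)}\le C\|y\|_{L^2(\tau)}+\text{negligible}.
$$
By Ne\v cas' inequality \cite{Ne}, the left-hand side controls the distance in $H^1(\tau)$ from $u$ to the polynomials of degree at most $m_1$. Passing from the frame to $\mathbb{C}^n$-valued functions adds a negligible error. So
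\begin{equation}\label{korn}
\inf_{\deg p\le m_1}\|\nabla(u-p)\|_{L^2(\tau)}\le C\|y\|_{L^2(\tau)}+\text{negligible}.
\end{equation}

\smallskip
\emph{Step 3: faces on which (ii) holds.} Put $\pi(\xi)=\det l(x,\xi)$, and let $2n_1$ be its degree. The matrix $Q(\xi)=\pi(\xi)(\lambda_*-s(x,\xi))$ is a homogeneous polynomial of the same degree. Apply $\pi(D)$ to the second equation in \eqref{frozen}, and eliminate $u$ by means of the first equation and the adjugate of $L_x$. This gives
$$
\|Q(D)v\|_{H^{-2n_1}(\omega)}\le C\|y\|_{L^2(\omega)}+\text{negligible}.
$$

Up to negligible errors in $L^2$, the function $v$ equals polynomials $v^\pm$ of degree at most $k$ in the chart on the two adjacent simplices. To the same accuracy we may replace the face by its tangent hyperplane. Then $v=v^-+p\,\mathbf 1_+$ in $\omega$, where $p=v^+-v^-$ and $\mathbf 1_+$ is the indicator of a half-space with normal $\nu$.

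Consider the distance in $H^{-2n_1}(\omega)$ from $Q(D)(p\,\mathbf 1_+)$ to the polynomials of degree at most $k$. If it is zero, then $Q(D)(p\,\mathbf 1_+)$ is a polynomial vanishing on half of $\omega$, so it vanishes identically. By (ii), $\det Q(\nu)\ne0$, and Holmgren's theorem gives $p=0$. The distance is thus a norm in $p$. It depends continuously on $(Q,\nu)$, which range over a compact set where $Q(\nu)$ is invertible. Since $Q(D)v^-$ is a polynomial of degree at most $k$, we conclude that
\begin{equation}\label{jump}
\|v^+-v^-\|_{L^2(\omega)}\le C\|y\|_{L^2(\omega)}+\text{negligible}.
\end{equation}

\smallskip
\emph{Step 4: proof of \eqref{key}.} Choose a smooth $0\le\chi\le1$, equal to $1$ near $Z$ and supported in the set of points of finite type. Let $\chi_h$ be the piecewise constant function given by its values at the barycentres. Split
$$
v=v'+v'',\qquad v'=\chi_hv,\qquad v''=(1-\chi_h)v .
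$$
Both parts belong to $\bD_h^k$ and tend weakly to zero. Compactness of the commutators gives
$$
\|(\lambda_*-S)v'\|+\|(\lambda_*-S)v''\|\le2\|y\|+o(1),\qquad\|Tv'-\chi Tv\|_1\to0 .
$$

Apply \eqref{korn} to $v'$ on the simplices meeting the support of $\chi$. On the remaining simplices the $H^1$ norms of $Tv'$ are negligible. Now choose the local polynomials to have the same means as $Tv'$, and average their nodal values. By the trace and Poincar\'e inequalities, the resulting continuous piecewise polynomial has a squared $H^1$ error bounded by a constant times the sum of the squared local errors. This also holds with zero boundary values; see \cite{Vee}. Hence $Tv'$ can be approximated as in \eqref{key}.

The function $v''$ vanishes near $Z$, so \eqref{jump} holds for $v''$ on every interior face. Any two simplices meeting $\omega_\tau$ are joined by a chain of boundedly many simplices with common faces. Taking $r=k+1$ in the definition of $J$, we obtain $J(v'')\le C\|y\|+o(1)$. By Lemma \ref{smooth}, $Tv''$ can also be approximated as in \eqref{key}. Adding the two approximations proves \eqref{key}.

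\smallskip
\emph{Step 5: making the constant small.} Put $u_0=p_Ef\in\bL_h^{m_1}$. Integration by parts on each simplex gives, for $w\in\U$,
\begin{align*}
(Tv-u_0,w)_\ell&=(v,Bw)-(u_0,w)_\ell\\
&=\sum_\tau(R_\tau,w)_{L^2(\tau)}+\sum_\Gamma(R_\Gamma,w)_{L^2(\Gamma)},
\end{align*}
where $\Gamma$ runs over the faces. Let
$$
\eta^2=\sum_\tau h^2\|R_\tau\|_{L^2(\tau)}^2+\sum_\Gamma h\|R_\Gamma\|_{L^2(\Gamma)}^2 .
$$
In this weighted norm, the residuals differ from polynomials of bounded degree by at most $C(\|f\|+h\|f\|_1+h\|v\|)$. Testing with element and face bubbles, as in the standard efficiency estimate for residuals \cite{Ve13}, gives
$$
\eta\le C\big(\|Tv-u_0\|_1+\|f\|+h\|f\|_1+h\|v\|\big)\le C\|y\|+o(1).
$$
The last inequality follows from \eqref{key} and $\|Tv\|\to0$.

Let $U_h=\bL_h^m$ with $m\ge m_1$. There are numbers $\varepsilon_m\to0$, independent of $h$, such that
\begin{equation}\label{res}
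\dist_{H^1}(w,\bL_h^m)\le\varepsilon_mh\|w\|_2,\qquad w\in\U\cap H^2 .
\end{equation}
To see this, first approximate $w$ by a piecewise linear function on a $j$-fold uniform refinement of $\T_h$, with error $C2^{-j}h\|w\|_2$. Then apply the Bernstein operator of degree $m$ on each simplex of $\T_h$. This operator preserves continuity, zero boundary values and linear functions. As $m\to\infty$, it converges to the identity in $H^1$ on the finite dimensional space of refined piecewise linear functions. Choosing first $j$ and then $m$ large proves \eqref{res}.

Put $w=(I-\Pi_h)Tv$. The Aubin--Nitsche argument and \eqref{res} give $\|w\|\le C\varepsilon_mh\|w\|_1$. Since $u_0\in U_h$, the trace inequality yields
$$
\|w\|_\ell^2=(Tv-u_0,w)_\ell\le C\eta\big(h^{-1}\|w\|+h^{-1/2}\|w\|^{1/2}\|w\|_1^{1/2}\big)\le C\varepsilon_m^{1/2}\eta\,\|w\|_\ell .
$$
Thus $\|w\|_\ell^2\le C\varepsilon_m\|y\|^2+o(1)$, with $C$ independent of $m$.

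Finally, let $G$ be the positive part of $\lambda_*-S$. Then $y=Gv+o(1)$ and $\|Gv\|^2\le\|G\|(Gv,v)$. For a singular sequence, \eqref{Sh} gives
$$
(S_hv,v)-\lambda_*\le-\big(1-C\varepsilon_m\|G\|\big)(Gv,v)+o(1).
$$
So \eqref{star} holds for all large $m$, and Lemma \ref{crit} applies.
\end{proof}

\begin{rem}
The proof used only the inclusion $U_h\supset\bL_h^{m_1}$ and \eqref{res} with a small constant. So one may also keep the degree $m_1$ and refine the mesh for $u$ a fixed number of times.
\end{rem}

\section{More on Example I}

\begin{proof}[Proof of Corollary \ref{lbb}]
Take $\U=H_0^1$, $\ell(u,u)=\|\nabla u\|^2$, $\kappa=0$, $B=\diver$ and $M=0$. Then $-\beta^2$ and $-\beta_h^2$ are the suprema of the Rayleigh quotients of $S$ and $S_h$ over functions of mean zero. In particular $\lambda_*\le-\beta^2$.

The interior symbol is $s\equiv-1$. On a smooth domain, $\ess(S)=\{-1,-1/2\}$ by the classical theory of the Cosserat spectrum \cite{Mi,GG}. So $\lambda_*=-1/2$, and the hypotheses of Theorem \ref{std} hold with $Z=\varnothing$. Its proof gives \eqref{star} for $m\ge m_0$.

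The operators $S_hP_h$ converge strongly to $S$, and $P_h$ preserves the mean. Hence $\limsup\beta_h\le\beta$. For the opposite inequality, let $v_h$ be unit vectors realising $\beta_h$. Pass to a subsequence with weak limit $v$, and put $r_h=v_h-P_hv$. Then $r_h\rightharpoonup0$ and $\|v\|^2+\|r_h\|^2\to1$. By \eqref{star},
\begin{align*}
-\beta_h^2&=(Sv,v)+(S_hr_h,r_h)+o(1)\\
&\le-\beta^2\|v\|^2+\lambda_*\|r_h\|^2+o(1)\le-\beta^2+o(1).\qedhere
\end{align*}
\end{proof}

\begin{rem}
Lemma \ref{crit} also proves the absence of pollution observed in \cite{LS} for the particular pair used there. Let $d=1$ in \eqref{stokes}, with cubic Hermite elements for $u$ and continuous linear elements for $v$. Take $\kappa=1$.

For $v\in V_h$, let $w$ be the mean-zero primitive of $v$ minus its mean. This is a $C^1$ piecewise quadratic, so $w\in U_h$. Also $Tv=w-(1-d^2/dx^2)^{-1}w$. Along a singular sequence the last term tends to zero in $H^1$, so \eqref{star} holds. The compatibility at work is thus that the \emph{primitives} of the second space lie in the first.
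\end{rem}

\begin{rem}
The stability of the basis in (F2) cannot be dropped from Theorem \ref{no}. Let $W_h$ be a space of $C^1$ splines on $\mathbb{T}^d$, dense in $H^2$ as $h\to0$. Take $V_h=\Delta W_h+\mathbb{C}$, and let $U_h$ satisfy (F3) and contain $\nabla W_h$. For \eqref{stokes} we have
$$
T\Delta w=\nabla w-(1-\Delta)^{-1}\nabla w,
$$
so \eqref{star} holds again. However, the local functions $\Delta w$ all have mean zero, and $V_h$ is not a finite element space in the usual sense.
\end{rem}

\section{More on Example II}

\begin{proof}[Proof of Corollary \ref{umb}]
The form \eqref{shell} belongs to our class by Korn's inequality. By completing the square, $s(x,\xi)$ is the minimum of the energy density over the strains $\sym(i\xi\otimes w)-\II$, with $w$ a complex tangent vector. Use an orthonormal frame whose second vector $t$ is orthogonal to $\xi$. Then $\mathsf e_{11}$ and $\mathsf e_{12}$ are arbitrary, while $\mathsf e_{22}=-\II(t,t)$. The minimum occurs at $\mathsf e_{12}=0$ and $\mathsf e_{11}=-\sigma\mathsf e_{22}$. This gives the well-known formula
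$$
s(x,\xi)=Y\,\II(t,t)^2 .
$$
So the flat points are exactly the umbilics at which the largest curvature is attained.

Put $\mu=Y/(2(1+\sigma))$ and $\mu'=Y\sigma/(1-\sigma^2)$. The symbols are
\begin{align*}
l(x,\zeta)w&=\mu(\zeta\cdot\zeta)w+(\mu+\mu')(\zeta\cdot w)\zeta,\\
b(x,\zeta)w&=-i\big(2\mu\,\II(\zeta,w)+\mu'(\zeta\cdot w)\tr\II\big),
\end{align*}
where all products are complex bilinear. Since $\mu>0$ and $\mu+\mu'>0$, the symbol $b(x,\cdot)$ vanishes only where $\II=0$. This cannot happen at a flat point, because $\lambda_*>0$ for a closed surface. Theorem \ref{no} now shows that (b) implies (a).

The matrix $l(x,\zeta)$ is singular only if $\zeta\cdot\zeta=0$, and then its kernel is spanned by $\zeta$. In principal axes such a vector is a multiple of $(1,\pm i)$. For $\zeta=(1,\pm i)$,
$$
b(x,\zeta)\zeta=-2i\mu(\varkappa_1-\varkappa_2),
$$
where $\varkappa_1,\varkappa_2$ are the principal curvatures. Hence $H$ is of finite type exactly at the points that are not umbilics. By Theorem \ref{std} and Remark \ref{allmesh}, (a) implies (c). Clearly (c) implies (b).
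\end{proof}

The same proof applies to a non-planar shell with a smooth clamped or free edge. In that case (a) must be read as the absence of umbilics whose curvature $\varkappa$ satisfies $Y\varkappa^2=\lambda_*$.

It remains to check the statement about ellipsoids. On the surface $\langle Ax,x\rangle=1$, the normal curvature in the unit direction $t$ has modulus $\langle At,t\rangle/|Ax|$. Its maximum is $a_1/a_3^2$, and equality requires $\langle At,t\rangle=a_3^{-2}$. At an umbilic this would hold on a whole plane, which forces $a_2=a_3$. Conversely, if $a_2=a_3$, the ends of the longest axis are umbilics with this curvature.

\section{Concluding remarks}

For Stokes type systems, the existence of good finite elements can be read off from the symbol and the number $\lambda_*$. Where good elements exist, a fixed difference between the resolutions of the two unknowns removes the pollution above the essential spectrum completely. Where they do not, no fixed degree helps. This happens already for constant coefficients on a torus and for the spherical shell. In such problems the resolutions must be separated more and more, condition (F2) must be given up, or the results must be checked by other means, such as the second order relative spectra advocated in \cite{LS}.

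Several questions remain open. We have not treated the inner gaps of the essential spectrum, which can occur for vector $v$ or in the presence of a boundary. Nor have we treated flat points at which the coupling vanishes. Our positive results need a smooth boundary and quasi-uniform meshes, since corners would limit the regularity used in Lemma \ref{smooth}. Finally, the degree $m_0$ comes from compactness arguments, and it would be useful to know its smallest value for the shell equations.

\begin{thebibliography}{99}

\bibitem{BCDG} C. Bernardi, M. Costabel, M. Dauge and V. Girault, \emph{Continuity properties of the inf-sup constant for the divergence}, SIAM J. Math. Anal. 48 (2016), 1250--1271.

\bibitem{BBG} D. Boffi, F. Brezzi and L. Gastaldi, \emph{On the problem of spurious eigenvalues in the approximation of linear elliptic problems in mixed form}, Math. Comp. 69 (2000), 121--140.

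\bibitem{Bo} L. Boulton, \emph{Limiting set of second order spectra}, Math. Comp. 75 (2006), 1367--1382.

\bibitem{BBL} L. Boulton, N. Boussa\"\i d and M. Lewin, \emph{Generalised Weyl theorems and spectral pollution in the Galerkin method}, J. Spectr. Theory 2 (2012), 329--354.

\bibitem{CNSV} C. Canuto, R. H. Nochetto, R. Stevenson and M. Verani, \emph{On $p$-robust saturation for $hp$-AFEM}, Comput. Math. Appl. 73 (2017), 2004--2022.

\bibitem{CW} S. H. Christiansen and R. Winther, \emph{On variational eigenvalue approximation of semidefinite operators}, arXiv:1005.2059.

\bibitem{DNR} J. Descloux, N. Nassif and J. Rappaz, \emph{On spectral approximation, I, II}, RAIRO Anal. Num\'er. 12 (1978), 97--119.

\bibitem{Ga} D. Gallistl, \emph{Rayleigh--Ritz approximation of the inf-sup constant for the divergence}, Math. Comp. 88 (2019), 73--89.

\bibitem{GG} G. Grubb and G. Geymonat, \emph{The essential spectrum of elliptic systems of mixed order}, Math. Ann. 227 (1977), 247--276.

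\bibitem{LS} M. Levitin and E. Shargorodsky, \emph{Spectral pollution and second order relative spectra for self-adjoint operators}, IMA J. Numer. Anal. 24 (2004), 393--416; arXiv:math/0212087.

\bibitem{LeS} M. Lewin and \'E. S\'er\'e, \emph{Spectral pollution and how to avoid it (with applications to Dirac and periodic Schr\"odinger operators)}, Proc. London Math. Soc. 100 (2010), 864--900.

\bibitem{Mi} S. G. Mikhlin, \emph{The spectrum of a family of operators in the theory of elasticity}, Russian Math. Surveys 28 (1973), no. 3, 45--88.

\bibitem{Ne} J. Ne\v cas, \emph{Sur les normes \'equivalentes dans $W_p^{(k)}(\Omega)$ et sur la coercivit\'e des formes formellement positives}, in: \'Equations aux d\'eriv\'ees partielles, Presses Univ. Montr\'eal, 1966, 102--128.

\bibitem{Ra} J. Rappaz, \emph{Approximation of the spectrum of a non-compact operator given by the magnetohydrodynamic stability of a plasma}, Numer. Math. 28 (1977), 15--24.

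\bibitem{RSSV} J. Rappaz, J. Sanchez Hubert, E. Sanchez Palencia and D. Vassiliev, \emph{On spectral pollution in the finite element approximation of thin elastic ``membrane'' shells}, Numer. Math. 75 (1997), 473--500.

\bibitem{Sh} E. Shargorodsky, \emph{On the limit behaviour of second order relative spectra of self-adjoint operators}, J. Spectr. Theory 3 (2013), 535--552.

\bibitem{Sm} K. T. Smith, \emph{Formulas to represent functions by their derivatives}, Math. Ann. 188 (1970), 53--77.

\bibitem{St} R. Stenberg, \emph{Analysis of mixed finite element methods for the Stokes problem: a unified approach}, Math. Comp. 42 (1984), 9--23.

\bibitem{Vee} A. Veeser, \emph{Approximating gradients with continuous piecewise polynomial functions}, Found. Comput. Math. 16 (2016), 723--750.

\bibitem{Ve84} R. Verf\"urth, \emph{Error estimates for a mixed finite element approximation of the Stokes equations}, RAIRO Anal. Num\'er. 18 (1984), 175--182.

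\bibitem{Ve13} R. Verf\"urth, \emph{A posteriori error estimation techniques for finite element methods}, Oxford University Press, 2013.

\bibitem{Wi} K. G. Wilson, \emph{Quarks and strings on a lattice}, in: New phenomena in subnuclear physics, Part A, Plenum, New York, 1977, 69--142.

\end{thebibliography}

\end{document}
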